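\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage{lmodern}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}

\newcommand{\T}{\mathsf{T}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}

\title{Worst-case iteration counts of MINRES\\ with SSOR inner iterations\\ for symmetric indefinite systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The minimal residual (MINRES) method preconditioned by $\ell$ steps of symmetric successive overrelaxation (SSOR) terminates on consistent symmetric systems with a positive diagonal, even if the matrix is indefinite and SSOR diverges.
We determine its worst-case iteration count in exact arithmetic as the order $n$ grows and the other parameters stay fixed.
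Let the eigenvalues of the diagonally scaled matrix lie in $[\alpha,\beta]$, where $\alpha<0$ and $\beta>1$, with the nonzero ones bounded away from zero, and let $\omega\in(0,2)$ be the relaxation parameter.
Reducing the residual by a fixed factor in the norm that MINRES minimizes takes $\Theta(\log^2 n)$ iterations if $\omega<2/(1-\alpha)$, $\Theta((n^\ell\log^2 n)^{1/(\ell+1)})$ if $\omega=2/(1-\alpha)$, and $(1+o(1))\ell g n/\log n$ if $\omega>2/(1-\alpha)$, with an explicit constant $g$.
The lower bounds are attained on systems that unpreconditioned MINRES solves in at most two steps.
The last formula also holds for least squares problems with $\omega>2$, where the preconditioning matrix is negative definite.
This shows how far, for SSOR, the termination theorems of [K.~Morikuni, arXiv:1504.00889] can be improved when the inner iterations diverge.

\smallskip
\noindent\textbf{Keywords:} Symmetric indefinite linear systems, Inner-iteration preconditioning, SSOR, MINRES, Lower bounds.

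\noindent\textbf{AMS subject classifications:} 65F08, 65F10, 65F20, 15A60.
\end{abstract}

\section{Introduction.}
We are concerned with the linear system
\begin{align}
	Ax=b,\qquad A=L+D+L^\T\in\mathbb{R}^{n\times n},\qquad b\in\mathcal{R}(A),
	\label{eq:sys}
\end{align}
where $L$ is strictly lower triangular, $D$ is diagonal with positive entries, and $\mathcal{R}(A)$ is the range of $A$.
The matrix $A$ may be indefinite and singular.
The symmetric successive overrelaxation (SSOR) method with parameter $\omega$ has splitting matrix $M$ and iteration matrix $H$, and $\ell$ of its steps from the zero vector give the inner-iteration preconditioning matrix $C$, where
\begin{align*}
	M=\frac{(D+\omega L)D^{-1}(D+\omega L^\T)}{\omega(2-\omega)},\qquad H=I-M^{-1}A,\qquad C=\sum_{i=0}^{\ell-1}H^iM^{-1}.
\end{align*}
For $\omega\in(0,2)$, the matrix $C$ is symmetric and positive definite (SPD).
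The residuals $r_k=b-Ax_k$ of the minimal residual (MINRES) method \cite{PaigeSaunders1975} preconditioned by $C$ then satisfy
\begin{align}
	\|r_k\|_C=\min_{p\in\mathbb{P}_k}\|p(AC)r_0\|_C,\qquad \|r\|_C=(r^\T Cr)^{\frac12},
	\label{eq:min}
\end{align}
where $\mathbb{P}_k$ consists of the real polynomials of degree at most $k$ with $p(0)=1$.

In the definite and semidefinite cases, much is known.
Preconditioning by several stationary steps was analyzed in \cite{DuboisGreenbaumRodrigue1979,Adams1985}.
The estimates of Oswald \cite{Oswald1994} and of Oswald and Zhou \cite{OswaldZhou2015} imply that $O(\log n)$ outer iterations suffice for a fixed tolerance if the nonzero eigenvalues of $D^{-1}A$ lie in a fixed positive interval.
See \cite{XiaoXiaoSun2019,YuDiakonikolas2026} for further worst-case results on the underlying sweeps.
These analyses rest on the fact that each sweep reduces the energy seminorm of the error.

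In the indefinite case, this fact is not available.
A splitting cannot be contractive unless it preserves the inertia \cite{Wathen2024}, and SSOR diverges.
Morikuni \cite[Theorem~2.8]{Morikuni2015} showed that MINRES nevertheless reaches a solution of \eqref{eq:sys} whenever the inner-iteration preconditioning matrix is definite.
His residual bound \cite[Theorem~2.9]{Morikuni2015}, which improves as $\ell$ grows, is confined to semidefinite $A$, as he points out.
For indefinite $A$, the guarantee is termination within $n$ steps.
It is known from incomplete factorizations that triangular solves can be exponentially unstable \cite{Elman1986,ChowSaad1997}.
This alone does not decide the iteration count, since an isolated large eigenvalue costs one step in exact arithmetic.
We are not aware of an earlier estimate of the worst-case count in terms of the spectrum of $D^{-1}A$.

In this paper, we determine that count.
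Fix $\ell\in\mathbb{N}$, $\omega\in(0,2)$, $\varepsilon\in(0,1)$, and numbers $\alpha<0$, $\beta>1$, $0<\gamma\le\min(-\alpha,1)$.
Let $\mathcal{A}_n$ be the set of matrices in \eqref{eq:sys} for which the spectrum of $D^{-1}A$ satisfies
\begin{align*}
	\sigma(D^{-1}A)\subset[\alpha,-\gamma]\cup\{0\}\cup[\gamma,\beta].
\end{align*}
With diagonal scaling alone, MINRES meets a fixed tolerance on $\mathcal{A}_n$ in $O(1)$ steps.
Let $K_n$ be the least $k$ such that \eqref{eq:min} gives $\|r_k\|_C\le\varepsilon\|r_0\|_C$ for all $A\in\mathcal{A}_n$, $b\in\mathcal{R}(A)$, and $x_0\in\mathbb{R}^n$.
With $\omega_*=2/(1-\alpha)$, we prove that, as $n\to\infty$,
\begin{align}
	K_n=
	\begin{cases}
		\Theta(\log^2 n) & \text{for } 0<\omega<\omega_*,\\[2pt]
		\Theta\bigl((n^\ell\log^2 n)^{\frac{1}{\ell+1}}\bigr) & \text{for } \omega=\omega_*,\\[2pt]
		(1+o(1))\,\ell g\,n/\log n & \text{for } \omega_*<\omega<2.
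	\end{cases}
	\label{eq:main}
\end{align}
Here, $\log$ is the natural logarithm and
\begin{align}
	g=\log\frac{\sin(\phi-\chi)}{\sin\chi},\qquad \phi=\frac{\pi(1-\alpha)}{\beta-\alpha},\qquad \chi=\frac{\pi}{\omega(\beta-\alpha)}.
	\label{eq:g}
\end{align}
Thus, above the threshold $\omega_*$, the termination bound $n$ can be improved by a factor of order $\log n$ and no more, and the number of outer iterations increases in proportion to the number of inner iterations.

The upper bounds come from counting the large singular values of the inverse triangular factor, by means of a conformal map and the theorem of Crouzeix and Palencia \cite{CrouzeixPalencia2017}.
The lower bounds use matrices with only two eigenvalues.
We place their preconditioned eigenvalues at prescribed points by means of the connectivity theorem of Cahill, Mixon, and Strawn \cite{CahillMixonStrawn2017}.

Section~\ref{sec:sym} proves \eqref{eq:main}, extends its third case to the Euclidean norm, and specializes it to the symmetric Gauss--Seidel method.
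Section~\ref{sec:ls} treats least squares problems, and Section~\ref{sec:conc} gives conclusions.

\section{Worst-case analysis for symmetric linear systems.}\label{sec:sym}
The substitution $A\to D^{-\frac12}AD^{-\frac12}$, $r_0\to D^{-\frac12}r_0$ leaves the norms in \eqref{eq:min} unchanged, so we assume $D=I$.
Put
\begin{align*}
	w=\beta-\alpha,\qquad \tau=2/\omega-1,\qquad E=\omega^{-1}I+L,\qquad Z=I-\tau E^{-1}.
\end{align*}
Then,
\begin{align}
	M=\tau^{-1}EE^\T,\qquad E+E^\T=A+\tau I.
	\label{eq:E}
\end{align}
We have $0<\phi<\pi$, and the conditions $\omega>\omega_*$, $\tau+\alpha<0$, and $\chi<\phi/2$ are equivalent.
They imply $\chi<\phi-\chi<\pi-\chi$, and hence $g>0$.

We write $s_1\ge s_2\ge\cdots$ for singular values and $\preceq$ for the semidefinite order.
The letter $c$ denotes a positive constant that may change from line to line.
It and the implied constants depend only on the fixed parameters, and not on the matrix or its order.

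\subsection{Spectrum of the preconditioned matrix.}
We begin with standard identities for SSOR, which do not need $A$ to be definite.

\begin{lemma}\label{lm:spec}
Let $A\in\mathcal{A}_n$ and $n\ge2$.
Then, $C\succeq M^{-1}$ is SPD and $\|M\|_2=O(\log^2 n)$.
The eigenvalues of $AC$, in increasing order, are
\begin{align}
	\lambda_j=1-s_j(Z)^{2\ell}\le1,\qquad\text{and}\qquad \bigl|s_j(Z)-|\tau|s_j(E^{-1})\bigr|\le1.
	\label{eq:lam}
\end{align}
Those that are nonzero satisfy $|\lambda_j|\ge c/\log^2 n$.
\end{lemma}
\begin{proof}
From \eqref{eq:E}, we have $I-ZZ^\T=\tau E^{-1}AE^{-\T}$.
Hence,
\begin{align}
	H=E^{-\T}ZZ^\T E^\T,\qquad C=\tau E^{-\T}\sum_{i=0}^{\ell-1}(ZZ^\T)^iE^{-1}.
	\label{eq:HC}
\end{align}
This gives $C\succeq M^{-1}$.
The formula for $\lambda_j$ follows from $CA=I-H^\ell$, and the second part of \eqref{eq:lam} from $\|Z+\tau E^{-1}\|_2=1$.

By Ostrowski's quantitative law of inertia \cite[Theorem~4.5.9]{HornJohnson2013}, each eigenvalue of $E^{-1}AE^{-\T}$ is the corresponding eigenvalue of $A$ multiplied by a number not less than $\|E\|_2^{-2}$.
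Thus, $\lambda_j\ne0$ implies $|\lambda_j|\ge|1-s_j(Z)^2|\ge|\tau|\gamma/\|E\|_2^2$.

Finally, bisecting the index set writes $L$ as an off-diagonal block of $A$ plus a direct sum of two strictly lower triangular parts of order at most $\lceil n/2\rceil$.
Induction gives $\|L\|_2\le\lceil\log_2 n\rceil\|A\|_2$, as in \cite{Oswald1994}.
Hence, $\|E\|_2=O(\log n)$.
\end{proof}

The next lemma limits how many eigenvalues can be large.

\begin{lemma}\label{lm:sing}
Let $\sigma(A)\subset[\alpha,\beta]$ and $1\le j\le n$.
Then, $s_j(E^{-1})\le S_j$, where
\begin{align*}
	S_j=
	\begin{cases}
		2/(\tau+\alpha) & \text{for } \omega<\omega_*,\\
		3\omega n/j & \text{for } \omega=\omega_*,\\
		c\,(n/j)^{\frac12}\,\e^{gn/j} & \text{for } \omega>\omega_*.
	\end{cases}
\end{align*}
\end{lemma}
\begin{proof}
From \eqref{eq:E}, we have $x^\T Ex\ge\frac12(\tau+\alpha)\|x\|_2^2$, which gives the first case.

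Assume $\omega=\omega_*$.
The matrix $F=E^{-1}$ is triangular with diagonal entries $\omega$, and $F+F^\T=F(E+E^\T)F^\T\succeq0$.
Hence, $I+t^2F^\T F\preceq(I+tF)^\T(I+tF)$ for $t>0$.
Taking determinants with $t=1/s_j(F)$, we obtain
\begin{align*}
	2^j\le\prod_{i=1}^n\bigl(1+t^2s_i(F)^2\bigr)\le(1+t\omega)^{2n}\le\e^{2t\omega n}.
\end{align*}
The second case follows, since $2/\log2<3$.

Assume $\omega>\omega_*$ and put $a=-(\tau+\alpha)$, so that $0<a<w$.
From \eqref{eq:E}, the numerical range of $E$ lies in the strip $\Omega=\{z\in\mathbb{C}:0\le2\re z+a\le w\}$.
Let
\begin{align*}
	\psi(z)=\frac{\sin(\pi z/w)}{\sin(\pi(z+a)/w)}.
\end{align*}
On $\Omega$ we have $0<\re z+a<w$, so $\psi$ is holomorphic in a neighborhood of $\Omega$.
Also, $|\psi|\le1$ on $\Omega$, because
\begin{align*}
	\Bigl|\sin\frac{\pi(z+a)}{w}\Bigr|^2-\Bigl|\sin\frac{\pi z}{w}\Bigr|^2=\sin\frac{\pi a}{w}\,\sin\frac{\pi(2\re z+a)}{w}\ge0.
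\end{align*}
Since $\psi(0)=0$, the function $\psi_1(z)=\psi(z)/z$ is holomorphic near $\Omega$ and bounded on $\Omega$.
From \eqref{eq:g}, we have $\psi(1/\omega)=\e^{-g}$.

The Crouzeix--Palencia theorem \cite{CrouzeixPalencia2017} states that $\|f(E)\|_2$ is at most $1+\sqrt2$ times the maximum of $|f|$ on the numerical range of $E$, for $f$ holomorphic near that set.
Hence, $\|\psi_1(E)\|_2\le c$, and the real matrix $Y=\psi(E)$ satisfies $\|Y^i\|_2\le3$ for all $i\ge0$.
Since $1/\omega$ is the only eigenvalue of $E$, we have $\det Y=\e^{-gn}$.

Let $\eta=j/n$.
Following Rota \cite{Rota1960}, put $G=\sum_{i\ge0}\e^{-2\eta i}(Y^i)^\T Y^i$.
Then,
\begin{align*}
	I\preceq G\preceq\frac{9}{1-\e^{-2\eta}}I\preceq\frac{18}{\eta}I,\qquad Y^\T GY\preceq\e^{2\eta}G.
\end{align*}
Thus, $U=G^{\frac12}YG^{-\frac12}$ satisfies $\|U\|_2\le\e^\eta$, and
\begin{align*}
	\e^{-gn}=\prod_{i=1}^n s_i(U)\le\e^{\eta n}s_{n-j+1}(U)^j.
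\end{align*}
This means $s_j(U^{-1})\le\e^{1+gn/j}$.
The third case follows from $E^{-1}=\psi_1(E)Y^{-1}=\psi_1(E)G^{-\frac12}U^{-1}G^{\frac12}$.
\end{proof}

The second case is a matrix form of the $1/j$ decay known for dissipative Volterra operators with a trace class imaginary part \cite{GohbergKrein1970}.

\subsection{Matrices with two eigenvalues.}\label{sec:two}
In proving lower bounds, we may assume that $\phi/\pi$ is rational.
Indeed, this can be arranged by an arbitrarily small decrease of $\beta$, which shrinks $\mathcal{A}_n$, preserves $\omega_*$, and changes $g$ arbitrarily little.
We let the decrease tend to zero after letting $n\to\infty$.

Let $m_0$ be the denominator of $\phi/\pi$, let $m$ run through the multiples of $m_0$, and put $d=m\phi/\pi$.
Denote by $\mathcal{B}_m$ the set of matrices $\alpha I+wP$, where $P\in\mathbb{R}^{m\times m}$ is an orthogonal projector of rank $d$ with all diagonal entries equal to $d/m$.
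These matrices have unit diagonal and spectrum $\{\alpha,\beta\}$, so $\mathcal{B}_m\subset\mathcal{A}_m$.

We single out one of them, indexing vector entries from $0$ to $m-1$.
The vectors
\begin{align*}
	v_l=m^{-\frac12}\bigl(\e^{\ii j\xi_l}\bigr)_{j=0}^{m-1},\qquad \xi_l=-\phi+(2l-1)\pi/m,\qquad l=1,\dots,m,
\end{align*}
form an orthonormal basis of $\mathbb{C}^m$.
Let $P_m=\sum_{l=1}^d v_lv_l^*$ and $A_m=\alpha I+wP_m$.
Summing the geometric series shows that $A_m\in\mathcal{B}_m$, and that its factor $E$ is the lower triangular Toeplitz matrix with first column
\begin{align}
	t_0=\frac1\omega,\qquad t_l=\frac{w\sin(l\phi)}{m\sin(l\pi/m)},\quad 1\le l<m.
	\label{eq:t}
\end{align}
For $l\ge1$, we have $|t_l|\le w$, because $t_l/w$ is an entry of $P_m$.

\begin{lemma}\label{lm:Am}
For $A=A_m$ and $m\to\infty$, the following hold.
\begin{enumerate}
	\item $AC$ has a positive and a negative eigenvalue of modulus $O(1/\log^2 m)$.
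	\item If $\omega=\omega_*$, then $\|E^{-1}\|_2\ge cm$.
	\item If $\omega>\omega_*$, then $\|E^{-1}\|_2\ge\e^{(g-o(1))m}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $v=v_d$ or $v=v_{d+1}$.
Its frequency is $\xi=\phi\mp\pi/m$, and $Av=\mu v$ with $\mu=\beta$ or $\mu=\alpha$, respectively.
The $j$th entry of $Ev$ is that of $v$ multiplied by $\sum_{l=0}^jt_l\e^{-\ii l\xi}$.
For $l\ge1$,
\begin{align*}
	t_l\e^{-\ii l\xi}=\frac{w}{2\ii m}\bigl(1-\e^{-2\ii l\phi}\bigr)\Bigl(\cot\frac{l\pi}{m}\pm\ii\Bigr).
\end{align*}
The terms containing $\pm\ii$ contribute $O(1)$ to the sum.
So do the terms containing $\e^{-2\ii l\phi}\cot(l\pi/m)$, by summation by parts: the sequence $m^{-1}\cot(l\pi/m)$ is monotone and bounded by $1$ in modulus, and the partial sums of $\e^{-2\ii l\phi}$ are bounded by $1/\sin\phi$.
Using $\cot x=1/x+O(1)$ on $(0,\pi/2]$ and $\cot(\pi-x)=-\cot x$ for the remaining terms, we obtain
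\begin{align*}
	\sum_{l=0}^jt_l\e^{-\ii l\xi}=\frac{w}{2\pi\ii}\log\min(j+1,m-j)+O(1)
\end{align*}
uniformly in $j$.
The mean of $\log^2[m/\min(j+1,m-j)]$ over $j$ is at most $2\int_0^1\log^2x\,dx=4$.
Hence, $\|Ev-(2\pi\ii)^{-1}w(\log m)v\|_2=O(1)$, and
\begin{align*}
	v^*E^\T A^{-1}Ev=\frac{w^2\log^2m}{4\pi^2\mu}+O(\log m).
\end{align*}
Since $\tau^{-1}E^\T A^{-1}E=(I-ZZ^\T)^{-1}$, the matrix $I-ZZ^\T$ has eigenvalues of both signs with modulus $O(1/\log^2m)$.
The first assertion follows from \eqref{eq:lam}.

Assume $\omega=\omega_*$, so that $E+E^\T=wP_m$.
Let $y_j$ have entries $(-1)^l$ for $0\le l\le j$ and zeros elsewhere.
For $l\le d$, we have $|\xi_l|<\phi$, and hence $|v_l^*y_j|\le m^{-\frac12}/\cos(\phi/2)$.
Therefore,
\begin{align*}
	0\le\sum_{l=0}^j(j+1-l)(-1)^lt_l=y_j^\T Ey_j=\frac w2\,y_j^\T P_my_j\le\frac{w}{2\cos^2(\phi/2)}.
\end{align*}
Up to sign, this sum is the $j$th entry of $Ex$ for $x=((-1)^j(j+1))_{j=0}^{m-1}$.
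Thus, $\|Ex\|_2^2=O(m)$ and $\|x\|_2^2\ge m^3/3$, which proves the second assertion.

Assume $\omega>\omega_*$ and let $f_m(z)=\sum_{l=0}^{m-1}t_lz^l$.
For $-1<z<1$, dominated convergence and \eqref{eq:t} give
\begin{align*}
	f_m(z)\to f(z)=\frac1\omega+\frac w\pi\sum_{l\ge1}\frac{\sin(l\phi)}{l}z^l=\frac w\pi\Bigl(\chi+\arctan\frac{z\sin\phi}{1-z\cos\phi}\Bigr).
\end{align*}
The function $f$ is strictly increasing.
At $z=-\e^{-g}$, the argument of the arctangent is $-\tan\chi$, so $f(-\e^{-g})=0$.
By the intermediate value theorem, $f_m$ has a real zero $z_m$ for large $m$, with $z_m\to-\e^{-g}$.
Take the geometric vector $x=(z_m^j)_{j=0}^{m-1}$, as is usual for Toeplitz pseudospectra \cite{ReichelTrefethen1992}.
The $j$th entry of $E^\T x$ is
\begin{align*}
	\sum_{l=0}^{m-1-j}t_lz_m^{j+l}=-\sum_{l=m-j}^{m-1}t_lz_m^{j+l},
\end{align*}
whose modulus is at most $w|z_m|^m/(1-|z_m|)$.
Since $\|x\|_2\ge1$, the third assertion follows.
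\end{proof}

The logarithm in the first assertion comes from triangular truncation, as in the examples of \cite{Oswald1994}.
The other two assertions determine how fast SSOR itself can diverge.

\begin{theorem}\label{th:div}
As $n\to\infty$, the supremum of the spectral radius of $H$ over $\mathcal{A}_n$ is $O(1)$ for $0<\omega<\omega_*$, $\Theta(n^2)$ for $\omega=\omega_*$, and $\e^{(2g+o(1))n}$ for $\omega_*<\omega<2$.
\end{theorem}
\begin{proof}
From \eqref{eq:HC}, the spectral radius is $s_1(Z)^2$.
In view of \eqref{eq:lam}, Lemma~\ref{lm:sing} with $j=1$ gives the upper bounds.
Lemma~\ref{lm:Am} gives the lower bounds for $\diag(A_m,I)$ with $n-m_0<m\le n$.
\end{proof}

To delay MINRES, we need many eigenvalues at suitable positions.
Let $-R_m$ be the smallest eigenvalue of $AC$ for $A=A_m$.
From \eqref{eq:lam} and Lemma~\ref{lm:Am}, we have, for large $m$,
\begin{align}
	\sqrt{R_m}\ge cm^\ell\quad\text{if }\omega=\omega_*,\qquad \sqrt{R_m}\ge\e^{(\ell g-o(1))m}\quad\text{if }\omega>\omega_*.
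	\label{eq:R}
\end{align}

\begin{lemma}\label{lm:fill}
There are constants $0<c_0\le c_1$ and $c_2>0$ such that, for large $m$ and $\delta_m=c_2/\log^2m$, every point of
\begin{align*}
	X_m=[-R_m,-c_1]\cup[-c_0,-\delta_m]\cup[\delta_m,c_0]
\end{align*}
is an eigenvalue of $AC$ for some $A\in\mathcal{B}_m$.
The first interval is omitted if $R_m<c_1$.
\end{lemma}
\begin{proof}
The set of real orthogonal projectors of order $m$ and rank $d$ with all diagonal entries $d/m$ is path-connected if $2\le d\le m-2$ \cite[Corollary~1.3]{CahillMixonStrawn2017}.
Hence, $\mathcal{B}_m$ is path-connected for $m\ge2m_0$.
On $\mathcal{B}_m$, the eigenvalues $\lambda_j$ are continuous functions of $A$, and $\lambda_{m-d}<0<\lambda_{m-d+1}$ by the law of inertia.

Let $c_0$ and $c_1$ be the smallest and largest moduli of the eigenvalues of $AC$ for $A=A_{m_0}$.
If $A$ is block diagonal, then $C$ is the direct sum of the preconditioning matrices of the blocks.
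Hence, at $\diag(A_{m_0},\dots,A_{m_0})\in\mathcal{B}_m$ we have
\begin{align*}
	\lambda_1\ge-c_1,\qquad\lambda_{m-d}\le-c_0,\qquad\lambda_{m-d+1}\ge c_0.
\end{align*}
At $A_m$, Lemma~\ref{lm:Am} gives $\lambda_1=-R_m$, $\lambda_{m-d}\ge-\delta_m$, and $\lambda_{m-d+1}\le\delta_m$ for a suitable $c_2$.
Along a path joining the two matrices, these three eigenvalues cover the three intervals.
\end{proof}

\subsection{Residual polynomials.}
The three lemmas in this subsection use classical approximation arguments; see \cite{DeVoreLorentz1993} for the inequalities of Bernstein and the characterization of best approximations.
The first removes outlying eigenvalues by linear factors, as in \cite{AxelssonLindskog1986}.

\begin{lemma}\label{lm:polyup}
Let $R\ge j\ge1$, $0<\delta\le1$, and $0<\eta<1$, and let $\Lambda\subset(-\infty,-R)$ have at most $j$ elements.
There is a polynomial $p$ of degree at most $j+c\sqrt R\,\delta^{-1}\log(6/\eta)$ such that $p(0)=1$, $p=0$ on $\Lambda$, and $|p|\le\eta$ on $X=[-R,-\delta]\cup[\delta,1]$.
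\end{lemma}
\begin{proof}
Let $h=\lceil\sqrt R\rceil\le2\sqrt R$ and $u(\lambda)=T_h(1+(\lambda+1)/R)$, where $T_h$ is the Chebyshev polynomial.
Then, $|u|\le1$ on $[-R,-1]$, $u(-1)=1$, $u'\ge h^2/R\ge1$ on $[-1,1]$, and $u(1)\le\cosh(2h/\sqrt R)<28$.
Hence, $\delta\le|u-u(0)|\le29$ on $X$.

The normalized Chebyshev polynomial $q\in\mathbb{P}_i$ of the interval $[\delta^2,29^2]$ satisfies $|q|\le2\e^{-2i\delta/29}$ there.
Take $i=\lceil15\delta^{-1}\log(6/\eta)\rceil$ and
\begin{align*}
	p(\lambda)=q\bigl((u(\lambda)-u(0))^2\bigr)\prod_{\mu\in\Lambda}(1-\lambda/\mu).
\end{align*}
On $[-R,1]$, the product lies between $0$ and $(1+1/R)^j<3$.
Thus, $|p|\le\eta$ on $X$, and the degree is at most $j+2hi$.
\end{proof}

\begin{lemma}\label{lm:polylow}
Fix $0<c_0\le c_1$ and $\varepsilon\in(0,1)$, and let $p\in\mathbb{P}_k$.
\begin{enumerate}
	\item If $R\ge2c_1$ and $|p|\le\varepsilon$ on $[-R,-c_1]$, then $k\ge c\sqrt R$.
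	\item If $0<\delta\le c_0/2$ and $|p|\le\varepsilon$ on $[-c_0,-\delta]\cup[\delta,c_0]$, then $k\ge c/\delta$.
	\item If both hypotheses hold, then $k\ge c\sqrt R/\delta$.
\end{enumerate}
\end{lemma}
\begin{proof}
Under the first hypothesis, Bernstein's growth inequality gives $|p(z)|\le\varepsilon\max_\pm|y\pm\sqrt{y^2-1}|^k$ for $z\in\mathbb{C}$, where $y=1+2(z+c_1)/(R-c_1)$.
If $|z|\le2c_0$, then $|y-1|\le x$ with $x=12c_1/R$, and
$|y\pm\sqrt{y^2-1}|\le1+x+\sqrt{x(2+x)}\le\e^{\sqrt{2x}}$.
Hence,
\begin{align}
	|p(z)|\le\varepsilon\exp\bigl(5k\sqrt{c_1/R}\bigr),\qquad|z|\le2c_0.
	\label{eq:disk}
\end{align}
Setting $z=0$ proves the first assertion.

Under the second hypothesis, the maximum $Q\ge1$ of $|p|$ on $[-c_0,c_0]$ is attained in $(-\delta,\delta)$.
On this interval, Bernstein's derivative inequality gives $|p'(\lambda)|\le kQ(c_0^2-\lambda^2)^{-\frac12}\le2kQ/c_0$.
Thus, $(1-\varepsilon)Q\le Q-\varepsilon\le2kQ\delta/c_0$, which proves the second assertion.

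Assume both hypotheses.
By \eqref{eq:disk} and Cauchy's estimates, the Taylor polynomial of $p$ at $0$ of degree $h$ differs from $p$ on $[-c_0,c_0]$ by at most $2^{-h}\exp(5k\sqrt{c_1/R})$.
This is at most $(1-\varepsilon)/2$ for some $h=O(1+k/\sqrt R)$, and then $h=O(k/\sqrt R)$ by the first assertion.
The second assertion, applied to the Taylor polynomial with tolerance $(1+\varepsilon)/2$, gives $h\ge c/\delta$.
\end{proof}

The last lemma combines Greenbaum's sharpness argument \cite{Greenbaum1979} with a direct sum in which each block supplies one eigenvalue.

\begin{lemma}\label{lm:sum}
Let $\mathcal{B}$ be a set of symmetric matrices of order $m$ with unit diagonal.
Let $X\subset\mathbb{R}\setminus\{0\}$ be a nonempty compact set, each point of which is an eigenvalue of $AC$ for some $A\in\mathcal{B}$.
Assume that $(k+1)m\le n$ and that $\max_X|p|>\varepsilon$ for all $p\in\mathbb{P}_k$.
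Then, there is a matrix $A=\diag(B_0,\dots,B_k,I)$ of order $n$, with $B_i\in\mathcal{B}$, that has the following property.
For each of the norms $\|\cdot\|_C$ and $\|\cdot\|_2$, some $b\in\mathcal{R}(A)$ vanishing on the identity block satisfies $\|p(AC)b\|>\varepsilon\|b\|$ for all $p\in\mathbb{P}_k$.
\end{lemma}
\begin{proof}
Let $p_*$ minimize $\max_X|p|$ over $\mathbb{P}_k$, with minimum $\varepsilon_*>\varepsilon$.
By the characterization of best uniform approximations, the origin of $\mathbb{R}^k$ lies in the convex hull of the vectors $p_*(\theta)(\theta,\dots,\theta^k)$, where $\theta\in X$ and $|p_*(\theta)|=\varepsilon_*$.
Carath\'eodory's theorem gives such points $\theta_0,\dots,\theta_k$ and weights $\mu_i\ge0$ with sum $1$ for which $\sum_i\mu_ip_*(\theta_i)(p-p_*)(\theta_i)=0$ for all $p\in\mathbb{P}_k$.
Hence, $\sum_i\mu_ip(\theta_i)^2\ge\varepsilon_*^2$.

Choose $B_i\in\mathcal{B}$ whose preconditioned matrix has the eigenvalue $\theta_i$.
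Let $u_i$ be a corresponding eigenvector of $AC$, supported on the $i$th block and normalized in the chosen norm.
The $u_i$ are orthogonal in both inner products, and they lie in $\mathcal{R}(A)$ because $\theta_i\ne0$.
Then, $b=\sum_i\sqrt{\mu_i}\,u_i$ satisfies $\|b\|=1$ and $\|p(AC)b\|^2=\sum_i\mu_ip(\theta_i)^2>\varepsilon^2$.
\end{proof}

\subsection{Iteration counts.}
We can now prove the main result.

\begin{theorem}\label{th:main}
Fix $\alpha<0$, $\beta>1$, $0<\gamma\le\min(-\alpha,1)$, $\omega\in(0,2)$, $\ell\in\mathbb{N}$, and $\varepsilon\in(0,1)$.
Then, $K_n$ satisfies \eqref{eq:main} as $n\to\infty$.
The lower bounds hold already for nonsingular systems with unit diagonal and $x_0=0$ that unpreconditioned MINRES solves in at most two steps.
\end{theorem}
\begin{proof}
First, we prove the upper bounds.
The matrix $AC$ is self-adjoint in the $C$-inner product, and $r_0\in\mathcal{R}(AC)$.
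Hence, \eqref{eq:min} gives $\|r_k\|_C\le\max_{\lambda_i\ne0}|p(\lambda_i)|\,\|r_0\|_C$ for every $p\in\mathbb{P}_k$.
For $1\le j\le n$, put
\begin{align}
	R=\max\bigl\{j,(1+|\tau|S_j)^{2\ell}\bigr\}.
	\label{eq:Rj}
\end{align}
By Lemmas~\ref{lm:spec} and \ref{lm:sing}, fewer than $j$ eigenvalues are less than $-R$.
The other nonzero ones lie in $[-R,-\delta]\cup[\delta,1]$ with $\delta=c/\log^2n$.
Lemma~\ref{lm:polyup} with $\eta=\varepsilon$ gives
\begin{align*}
	K_n\le j+O(\sqrt R\log^2n).
\end{align*}
For $\omega<\omega_*$, take $j=1$, so that $R=O(1)$.
For $\omega=\omega_*$, take $j=\lceil(n^\ell\log^2n)^{1/(\ell+1)}\rceil$.
Then, $\sqrt R=O(\sqrt j+(n/j)^\ell)$, and $K_n=O(j)$.
For $\omega>\omega_*$, fix $\zeta\in(0,1)$ and take $j=\lceil(1+\zeta)\ell gn/\log n\rceil$.
Then,
\begin{align}
	\sqrt R=O\bigl(n^{\frac{1}{1+\zeta}}(\log n)^{\frac\ell2}\bigr),
	\label{eq:Rsup}
\end{align}
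so $K_n\le j+o(n/\log n)$.
Since $\zeta$ is arbitrary, the upper bounds follow.

Next, we prove the lower bounds, with $\phi/\pi$ rational as in Section~\ref{sec:two}.
By Lemmas~\ref{lm:fill} and \ref{lm:sum}, we have $K_n>k$ whenever $m$ is large, $(k+1)m\le n$, and no $p\in\mathbb{P}_k$ satisfies $|p|\le\varepsilon$ on $X_m$.
We choose the multiple $m$ of $m_0$ as follows.

For $\omega<\omega_*$, take $m=\Theta(\sqrt n)$.
The second assertion of Lemma~\ref{lm:polylow} allows $k=\lfloor c\log^2n\rfloor$ for a small $c$.

For $\omega=\omega_*$, take $m=\Theta((n/\log^2n)^{1/(\ell+1)})$.
From \eqref{eq:R}, we have $\sqrt{R_m}/\delta_m\ge cm^\ell\log^2m=\Theta(n/m)$.
The third assertion of Lemma~\ref{lm:polylow} allows $k=\lfloor cn/m\rfloor$ for a small $c$, which has the required order.

For $\omega>\omega_*$, fix $\zeta>0$ and take $m=(1+\zeta)(\log n)/(\ell g)+O(1)$.
From \eqref{eq:R}, we have $\sqrt{R_m}\ge n^{1+\zeta-o(1)}$.
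For large $n$, the first assertion of Lemma~\ref{lm:polylow} excludes every degree $k\le n$.
Hence, $K_n\ge\lfloor n/m\rfloor$, and we let $\zeta\to0$.

In each case, $b$ lies in the sum of the eigenspaces of $A$ for $\alpha$ and $\beta$.
Thus, $(I-A/\alpha)(I-A/\beta)b=0$, and unpreconditioned MINRES terminates within two steps.
\end{proof}

Above the threshold, $C$ can be very ill conditioned, so one may ask whether the result is caused by the choice of norm.
The following theorem shows that it is not.

\begin{theorem}\label{th:euclid}
Under the assumptions of Theorem~\ref{th:main}, let $\omega>\omega_*$, $\zeta\in(0,1/2)$, and $k_n=\ell gn/\log n$.
For all sufficiently large $n$, the following hold.
\begin{enumerate}
	\item If $A\in\mathcal{A}_n$ has unit diagonal and $k\ge(1+2\zeta)k_n$, then $\|r_k\|_2\le\varepsilon\|r_0\|_2$ for all $b\in\mathcal{R}(A)$ and $x_0\in\mathbb{R}^n$.
	\item There are $A\in\mathcal{A}_n$ with unit diagonal and $b\in\mathcal{R}(A)$ such that $\|b-Ax\|_2>\varepsilon\|b\|_2$ for all $k\le(1-\zeta)k_n$ and all $x\in\mathrm{span}\{Cb,(CA)Cb,\dots,(CA)^{k-1}Cb\}$.
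\end{enumerate}
\end{theorem}
\begin{proof}
Take $j=\lceil(1+\zeta)k_n\rceil$ and $R$ from \eqref{eq:Rj}, and apply Lemma~\ref{lm:polyup} as before, but with $\eta=n^{-3}$.
By \eqref{eq:Rsup}, for large $n$ we obtain $p\in\mathbb{P}_k$ with $|\lambda_ip(\lambda_i)|\le R\eta\le1/n$ for all $i$.
Write $r_0=Ay$ with $\|y\|_2\le\|r_0\|_2/\gamma$.
Since $\|C^{-1}\|_2\le\|M\|_2$, we have
\begin{align*}
	\|r_k\|_2\le\|M\|_2^{\frac12}\|p(AC)AC(C^{-1}y)\|_C\le\frac{\|M\|_2^{\frac12}}{n}\|C^{-1}y\|_C\le\frac{\|M\|_2}{\gamma n}\|r_0\|_2.
\end{align*}
The first assertion follows from $\|M\|_2=O(\log^2n)$.
The second is the lower bound in the proof of Theorem~\ref{th:main}, with the Euclidean norm chosen in Lemma~\ref{lm:sum}.
\end{proof}

The second assertion applies to every method that takes its iterates from the preconditioned Krylov subspaces, including left- and right-preconditioned GMRES.

\subsection{Symmetric Gauss--Seidel inner iterations.}
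Let $\omega=1$.
This value exceeds $\omega_*$ exactly when $\alpha<-1$.
For $\alpha=-\beta$, formula \eqref{eq:g} becomes $g=-\log\sin(\pi/(2\beta))$.
In particular, the interval $[-2,2]$ gives
\begin{align*}
	K_n=(1+o(1))\frac{\ell n}{2\log_2n},
\end{align*}
and the blocks of the worst-case matrices are twice symmetric orthogonal matrices.
On the same class, any fixed $\omega\in(0,2/3)$ needs only $O(\log^2n)$ iterations.

The order $n/\log n$ also occurs for tridiagonal matrices.
For $m$ even and $0\le t\le1$, consider the symmetric tridiagonal matrix of order $m$ with unit diagonal and subdiagonal $(4,t,4,t,\dots,4)$.
Its eigenvalues are $-3$ and $5$ at $t=0$, and the entries $t$ form a perturbation of norm at most $1$.
Hence, its spectrum lies in $[-4,-2]\cup[4,6]$.

At $t=0$, we have $s_1(Z)=4$.
At $t=1$, the lower left entry of $Z$ has modulus $2^m$.
By \eqref{eq:lam} and continuity, $\lambda_1$ covers $[1-4^{\ell m},1-16^\ell]$ as $t$ varies.
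Apply the first assertion of Lemma~\ref{lm:polylow} and Lemma~\ref{lm:sum} with $m=(1+\zeta)\ell^{-1}\log_2n+O(1)$, and let $\zeta\to0$.
We obtain tridiagonal systems with condition number at most $6$ on which the preconditioned method needs at least $(1-o(1))\ell n/\log_2n$ iterations.

\section{Application to least squares problems.}\label{sec:ls}
Let $B$ have $n$ columns, none of them zero, and consider $\min_x\|f-Bx\|_2$.
The preconditioned LSMR method \cite{FongSaunders2011} produces the iterates of preconditioned MINRES for $A=B^\T B$ and $b=B^\T f$.
Assume that
\begin{align}
	\sigma(D^{-1}B^\T B)\subset\{0\}\cup[\gamma,\beta],\qquad0<\gamma\le1<\beta.
	\label{eq:ls}
\end{align}
This corresponds to $\alpha=0$, for which $\omega_*$ is the classical value $2$.
For $\omega\in(0,2)$, the nonzero eigenvalues of $AC$ lie in $[c/\log^2n,1]$, which gives the known bound of $O(\log n)$ iterations.

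The termination theorem \cite[Theorem~3.1]{Morikuni2015} asks only that $M$ or $2M-A$ be definite, according to the parity of $\ell$.
For $\omega>2$ and $D=I$, both $M=\tau^{-1}EE^\T$ and $2M-A=\tau^{-1}E(I+ZZ^\T)E^\T$ are negative definite.
The theorem therefore applies for every $\ell$, with the SPD preconditioning matrix $-C$.
Its sharp quantitative form is the following.

\begin{theorem}\label{th:ls}
Fix $\omega>2$, $\ell\in\mathbb{N}$, $\varepsilon\in(0,1)$, and $0<\gamma\le1<\beta$.
Consider the number of iterations that LSMR preconditioned by $\ell$ SSOR steps needs to reduce $\|B^\T(f-Bx_k)\|_{-C}$ by the factor $\varepsilon$.
As $n\to\infty$, its maximum over all $B$ satisfying \eqref{eq:ls} and all $f$ and $x_0$ is
\begin{align*}
	(1+o(1))\frac{\ell n}{\log n}\,\log\frac{\sin(\pi(\omega-1)/(\omega\beta))}{\sin(\pi/(\omega\beta))}.
\end{align*}
The lower bound holds already for rank-deficient problems that unpreconditioned LSMR solves in one step.
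\end{theorem}
\begin{proof}
Scale to $D=I$ and set $\alpha=0$.
Then, the last factor in the formula is $g$ of \eqref{eq:g}, and $-1<\tau<0$.
Since $\mathbb{P}_k$ is invariant under $\lambda\to-\lambda$, \eqref{eq:min} holds in the $(-C)$-norm.

The proofs of \eqref{eq:lam} and of $|\lambda_j|\ge c/\log^2n$ for $\lambda_j\ne0$ do not use the sign of $\tau$.
The third cases of Lemmas~\ref{lm:sing} and \ref{lm:Am} use only $0<a<w$ and $0<2\chi<\phi<\pi$.
These hold here, since $a=-\tau$, $w=\beta$, $\phi=\pi/\beta$, and $\chi=\phi/\omega$.
Hence, the upper bound follows as in the third case of Theorem~\ref{th:main}, and the second inequality in \eqref{eq:R} remains valid.

For the lower bound, take $\phi/\pi$ rational as before.
The set $\mathcal{B}_m$ now consists of the matrices $\beta P$, and it is path-connected for $m\ge2m_0$.
On this set, $\lambda_1<0$ because $-C$ is SPD.
Along a path from $\diag(A_{m_0},\dots,A_{m_0})$ to $A_m$, the eigenvalue $\lambda_1$ covers $X=[-R_m,-R_{m_0}]$.
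Take $m=(1+\zeta)(\log n)/(\ell g)+O(1)$.
The first assertion of Lemma~\ref{lm:polylow} and Lemma~\ref{lm:sum}, in the $(-C)$-norm, give a system that needs at least $\lfloor n/m\rfloor$ iterations from $x_0=0$.
We then let $\zeta\to0$.

The matrix $A$ of this system is singular and positive semidefinite, and $Ab=\beta b$.
Thus, $B=A^{\frac12}$ and $f=\beta^{-\frac12}b$ give the required least squares problem.
\end{proof}

\section{Conclusions.}\label{sec:conc}
We determined the worst-case iteration count of MINRES with SSOR inner iterations for symmetric matrices with a positive diagonal and fixed bounds on the scaled spectrum.
The count changes from order $\log^2n$ to order $n/\log n$ at $\omega_*=2/(1-\alpha)$, although the preconditioning matrix is positive definite on both sides of this value.
Above $\omega_*$, we found the exact leading constant, which is proportional to $\ell$, and we obtained the corresponding formula for LSMR with $\omega>2$.

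The results concern exact arithmetic, a fixed $\ell$, and sweeps in the given order of the unknowns.
For $\omega\le\omega_*$, they are proved in the norm minimized by MINRES, and the leading constants remain open.

\end{document}
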